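# Computing Inertia with Logarithmically Many Solves of a Lifted Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the inertia of a symmetric matrix can be recovered from a linear solver that returns only approximate solutions. Let the matrix have order $N$, norm at most one, and an inverse with a known norm bound $\kappa$. A randomized procedure then finds the exact inertia, with high probability, using $O(\log N)$ solves. The solves involve a lifted matrix with the same graph and with $O(\log N\log\kappa)$ unknowns in place of each original unknown. Its condition number is polynomial in $N$ and $\kappa$, and only its diagonal changes between solves. In contrast, $\Omega(N)$ solves are necessary when only scalar shifts of the original matrix are allowed. Under the same norm bounds, we also show that logarithmically many solves estimate the absolute determinant of a general real matrix to relative error $\epsilon$, with probability at least $3/4$. This second reduction changes the graph and multiplies the number of nonzeros by $\epsilon^{-1}\mathrm{polylog}(N\kappa/\epsilon)$. Operations outside the solver are analyzed in real arithmetic.

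**Keywords** inertia · nonlinear programming · linear solvers · eigenvalue counting · determinant · randomized algorithms

## 1 Introduction

Line-search methods for nonconvex nonlinear programs use the inertia of the augmented matrix to decide whether the Hessian must be regularized [22]. Symmetric indefinite factorizations supply this information as a by-product, and incomplete factorizations can be used to estimate it [20]. Many other solvers supply a solution vector and nothing else.

Chiang and Zavala [7] responded to this difficulty by replacing the inertia test with a curvature test along the computed step. They proved that the resulting filter algorithm retains global convergence, and they noted that it may be attracted to worse stationary points. The two tests are indeed different. For $f(x)=(x_1^2-x_2^2)/2$, the Newton step passes the curvature test on an open cone of starting points and leads directly to the saddle. This raises a more basic question: does a solver that reports no inertia still contain the means to compute it cheaply?

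The established way to count eigenvalues with a solver is to apply a rational approximation of a spectral projector to random vectors and to estimate its trace [9,11,13]. The variance of one sample can be proportional to the order $N$, so an exact count can take on the order of $N$ samples. Stochastic estimators of the log-determinant [16,21] meet the same obstacle when a constant additive error is required. More is known for the rank. Bafna and Vyas [2] reduce rank computation to polylogarithmically many approximate linear systems by appending random sparse rows and columns. Their reduction does not address the signs of eigenvalues. It also changes the graph of the matrix, which is what structured solvers exploit.

Here we prove that $O(\log N)$ inexact solves determine the inertia exactly, with high probability, for a nonsingular matrix with known norm and condition bounds. The solver must accept a *lifted* matrix, in which each unknown is replaced by a block of polylogarithmic size and the graph is unchanged. The idea is to deform the matrix sign function by a diagonal regularization that preserves its trace exactly. A biased random walk on the regularization, driven by one solve per step, makes the deformed matrix diagonal at a geometric rate. The inertia can then be read from the signs on its diagonal. As a consequence, any prescribed eigenvalue can be located with polylogarithmically many lifted solves, however deep it lies in the spectrum.

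We also prove that one inertia computation estimates a log-determinant to additive error $\epsilon$. The matrix involved is larger than the original by a factor $\epsilon^{-1}$ times logarithmic terms. Thus every general sparse solver whose cost depends polylogarithmically on conditioning and accuracy yields algorithms with the same exponent for the inertia and for constant-factor approximation of the determinant. The complexity of such solvers is an active subject [8,14]. To our knowledge, neither reduction was previously known.

Several ingredients have precedents. Lattice gauge theory relates the signature of a matrix to the zero modes of its sign function plus a diagonal sign matrix that is given in advance [18]. It also represents the sign function through enlarged linear systems [17]. Our walk is a form of stochastic localization [10], which Anari et al. [1] use to sample determinantal distributions in parallel. What we need, and prove, is that the walk localizes with a constant stepsize and a single noisy probe per step. The determinant estimator builds on product formulas for characteristic polynomials of random unitary matrices [3,4].

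Section 2 states the problem and the assumptions. Section 3 shows why scalar shifts are not enough. Section 4 develops the lifted strategy, Section 5 treats determinants, and Section 6 concludes.

## 2 Linear Algebra Framework

An interior-point method for a problem with $n$ variables and $m$ equality constraints computes its step from the augmented matrix

$$M_k(\delta)=\begin{bmatrix}W_k+\delta I&J_k^T\\ J_k&0\end{bmatrix}.\tag{1}$$

Here $W_k$ is the Hessian of the barrier Lagrangian and $J_k$ is the constraint Jacobian. If $J_k$ has full row rank, then $W_k+\delta I$ is positive definite on its null space exactly when [12]

$$\mathrm{Inertia}(M_k(\delta))=\{n,m,0\}.\tag{2}$$

The triple lists the numbers $n_+,n_-,n_0$ of positive, negative, and zero eigenvalues. Inertia-based regularization increases $\delta$ until (2) holds.

We work with an arbitrary symmetric matrix $M$ of order $N\ge2$. Its *signature* is $\mathrm{sig}(M):=n_+-n_-$, which determines the inertia when $M$ is nonsingular. We write $\mathrm{nnz}(M)$ for the number of nonzeros, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm i$ for the imaginary unit. All constants in $O(\cdot)$ are absolute.

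**Assumptions (A)**

(A1) The matrix $M$ is real, symmetric, nonsingular, and scaled so that $\|M\|\le1$. A number $\kappa\ge2$ with $\|M^{-1}\|\le\kappa$ is known.

(A2) Given a nonsingular symmetric matrix $K$, a vector $b$, and a tolerance $\epsilon_s$, the solver returns some $z$ with $\|Kz-b\|\le\epsilon_s\|b\|$. Its error may depend arbitrarily on the current and earlier calls. For singular $K$ it may return any vector.

(A3) Outside the solver, real arithmetic, elementary functions, and uniform random sampling are exact and have unit cost.

Assumption (A2) is needed only for matrices of the form (12) below. We define $S:=\mathrm{sign}(M)$ and let $\mathcal V$ be the positive invariant subspace of $M$. Then $S$ is symmetric and orthogonal, and $\mathrm{tr}\,S=\mathrm{sig}(M)$.

## 3 Shift-Based Strategy

Solves with shifts of $M$ allow one to apply $S$ accurately to a vector. If $\xi$ is uniform on $\{\pm1\}^N$, then $\xi^TS\xi$ has mean $\mathrm{sig}(M)$ and variance

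$$2\sum_{i\ne j}S_{ij}^2=2\sum_{i=1}^N(1-S_{ii}^2).\tag{3}$$

This is of order $N$ unless $S$ is nearly diagonal. Adaptivity does not remove the difficulty. The next statement is an application of the standard hidden random matrix argument [5,8], which we include for comparison.

**Proposition 1** *Let $N=2k+1$. Consider an adaptive randomized algorithm that accesses $M$ only through at most $q$ queries. Each query returns $Mb$ or $(M+\delta I)^{-1}b$ for real $b$ and $\delta$, or reports singularity. If the algorithm finds the inertia of every symmetric orthogonal $M$ with probability at least $2/3$, then $q\ge4k/13$.*

*Proof:* Let $M=2P-I$, where $P$ is a uniformly random orthogonal projector of rank $k$ or $k+1$. The shifts $\delta=\pm1$ are singular in both cases. For other shifts, $(M+\delta I)^{-1}=(M-\delta I)/(1-\delta^2)$. We may therefore assume that every query returns $Pb$. We also fix the random seed and assume $q<k$.

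The span $\mathcal E_j$ of the first $j$ queries and answers is invariant under $P$, and $P$ is known on it. The next query can thus be taken to be a unit vector $b\perp\mathcal E_j$. By rotational invariance and induction, $\mathcal E_j$ has dimension $2j$, and the restriction of $P$ to $\mathcal E_j^\perp$ is conditionally a uniform projector of rank $\mathrm{rank}(P)-j$. Hence

$$Pb=\beta b+\sqrt{\beta(1-\beta)}\,w,$$

where $w$ is a uniform unit vector orthogonal to $b$ and $\mathcal E_j$, independent of $\beta$. With $a=(k-j)/2$, the law of $\beta$ is $\mathrm{Beta}(a,a+\frac12)$ for rank $k$ and $\mathrm{Beta}(a+\frac12,a)$ for rank $k+1$.

The likelihood ratio of this answer is $\sqrt{\beta/(1-\beta)}$. Under the first law its second moment is $(k-j)/(k-j-1)$. The likelihood ratio of all $q$ answers therefore has second moment $k/(k-q)$, and the total variation distance is at most $\frac12\sqrt{q/(k-q)}$. Success requires a distance of at least $1/3$, which gives the bound. □

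Applied to $I+P$, the same proof shows that $\Omega(N)$ such queries are needed to estimate a determinant within a factor smaller than $\sqrt2$. Complex shifts and vectors change these bounds by at most a factor of two.

## 4 Lifted Strategy

Formula (3) suggests replacing $S$ by a nearly diagonal symmetric orthogonal matrix with the same trace. We first construct such a matrix assuming that we can solve with $S$ plus a diagonal. We then replace $S$ by a sparse representation.

For $y\in\mathbb R^N$ we set $Y:=\mathrm{diag}(y)$ and

$$\Theta:=\tanh Y,\qquad C:=\mathrm{sech}\,Y,\qquad Q(y):=\Theta+C(S+\Theta)^{-1}C.\tag{4}$$

**Lemma 1** *The matrix $S+\Theta$ is nonsingular, with $\|(S+\Theta)^{-1}\|\le e^{2\|y\|_\infty}$. Moreover, $Q(y)=2\Pi-I$, where $\Pi$ is the orthogonal projector onto $e^Y\mathcal V$. In particular, $\mathrm{tr}\,Q(y)=\mathrm{sig}(M)$ for every $y$.*

*Proof:* The smallest singular value of $S+\Theta$ is at least $1-\tanh\|y\|_\infty\ge e^{-2\|y\|_\infty}$. Let $Sx=\pm x$. The identity $I\pm\Theta=Ce^{\pm Y}$ gives $(S+\Theta)x=\pm Ce^{\pm Y}x$. Using $C=e^{\pm Y}(I\mp\Theta)$, we obtain

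$$Q(y)e^{\pm Y}x=\Theta e^{\pm Y}x\pm Cx=\pm e^{\pm Y}x.$$

The subspaces $e^Y\mathcal V$ and $e^{-Y}\mathcal V^\perp$ are orthogonal complements, of dimensions $n_+$ and $n_-$. □

No error in the choice of $y$ can change the trace. This is what allows us to steer $y$ with very noisy information. For a symmetric orthogonal matrix $Q$, we measure progress in row $i$ by

$$\psi_i(Q):=\sqrt{1-Q_{ii}^2}=\Big(\sum_{j\ne i}Q_{ij}^2\Big)^{1/2}.$$

We denote by $\mathrm{clip}(\cdot)$ the projection onto $[-2,2]$. The following contraction lemma is the main step.

**Lemma 2** *There is an absolute constant $\tau\in(0,1/100]$ with the following property. Let $\Pi$ be the orthogonal projector onto a subspace $\mathcal U\subseteq\mathbb R^N$ and let $Q=2\Pi-I$. Let $\xi$ be uniform on $\{\pm1\}^N$, and let $v$ be any random vector with $\|v-Q\xi\|_\infty\le1/32$. Define*

$$\eta_j:=\tau\xi_j+\tau^2\xi_j\,\mathrm{clip}(v_j),\qquad D:=\mathrm{diag}(\eta).\tag{5}$$

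*Let $Q^+=2\Pi^+-I$, where $\Pi^+$ is the orthogonal projector onto $e^D\mathcal U$. Then, for every $i$,*

$$\mathbb E\,\psi_i(Q^+)\le(1-\tau^2/8)\,\psi_i(Q).$$

*Proof:* Fix $i$ and write $\ell:=\Pi_{ii}$, $\ell^+:=\Pi_{ii}^+$, and $q_j:=Q_{jj}$. Thus $q_i=2\ell-1$ and $\psi_i(Q)=2\sqrt{\ell(1-\ell)}$. If $\ell\in\{0,1\}$, then $e_i$ lies in $\mathcal U^\perp$ or in $\mathcal U$. Diagonal scaling preserves this property, so both sides vanish. We assume $0<\ell<1$ from now on.

We first derive an exact formula for $\ell^+$. Define

$$a:=\frac{\Pi e_i-\ell e_i}{\sqrt{\ell(1-\ell)}},\qquad \Pi':=\Pi-\frac{\Pi e_ie_i^T\Pi}{\ell}.$$

Then $\Pi'$ is the orthogonal projector onto $\mathcal U':=\{x\in\mathcal U:x_i=0\}$. The vector $a$ satisfies $\|a\|=1$, $a_i=0$, and $\Pi'a=0$. The vectors $x\in\mathcal U$ with $x_i=1$ are exactly

$$x=e_i+\sqrt{(1-\ell)/\ell}\;(a+z),\qquad z\in\mathcal U'.$$

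The number $1/\ell^+$ is the minimum squared norm of a vector in $e^D\mathcal U$ whose $i$th entry is one. These vectors are $e^{-\eta_i}e^Dx$ with $x$ as above. Consequently,

$$\frac{1-\ell^+}{\ell^+}=\frac{1-\ell}{\ell}\,e^{-2t},\qquad t:=\eta_i-\tfrac12\ln\rho,\qquad\rho:=\min_{z\in\mathcal U'}(a+z)^Te^{2D}(a+z).$$

Solving for $\ell^+$ gives

$$\frac{\psi_i(Q^+)}{\psi_i(Q)}=\frac1{\ell e^t+(1-\ell)e^{-t}}=\frac1{\cosh t+q_i\sinh t}.\tag{6}$$

We now expand in $\tau$. Since $\|D\|\le2\tau$, every remainder below holds for all outcomes, with a constant independent of $N$, $\mathcal U$, and $i$. With $\Delta:=e^{2D}-I$, minimization of the quadratic yields

$$\rho=1+a^T\Delta a-(\Pi'\Delta a)^T(I+\Pi'\Delta\Pi')^{-1}(\Pi'\Delta a).$$

Let $\Xi:=\mathrm{diag}(\xi)$. In spectral norm, $\Delta=2D+2\tau^2I+O(\tau^3)=2\tau\Xi+O(\tau^2)$. For a vector $u$, write $\bar u:=\sum_ja_j^2u_j$. We obtain

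$$\tfrac12\ln\rho=\bar\eta+\tau^2\left(1-2\|\Pi'\Xi a\|^2-\bar\xi^{\,2}\right)+O(\tau^3).\tag{7}$$

Next we take expectations. We have $\mathbb E\,\xi_j(Q\xi)_j=q_j$ and $\mathbb E\,(Q\xi)_j^2=1$. Clipping is nonexpansive and satisfies $|x-\mathrm{clip}(x)|\le x^2/8$. Therefore

$$\mathbb E\,\eta_j=\tau^2(q_j+\beta_j),\qquad|\beta_j|\le\tfrac18+\tfrac1{32}=\tfrac5{32}.\tag{8}$$

Let $\nu:=\sum_ja_j^4=\mathbb E\,\bar\xi^{\,2}$. For $j\ne i$ we have $2\Pi'_{jj}=1+q_j-(1-q_i)a_j^2$, and hence

$$2\,\mathbb E\|\Pi'\Xi a\|^2=2\sum_ja_j^2\Pi'_{jj}=1+\bar q-(1-q_i)\nu.$$

When we substitute this and (8) into (7), the terms $\bar q$ cancel. What remains is $\mathbb E\,\frac12\ln\rho=\tau^2(\bar\beta-q_i\nu)+O(\tau^3)$. In addition, $t=\tau(\xi_i-\bar\xi)+O(\tau^2)$, and $\xi_i$ is independent of $\bar\xi$ because $a_i=0$. Thus

$$\mathbb E\,t=\tau^2\big(q_i(1+\nu)+\beta_i-\bar\beta\big)+O(\tau^3),\qquad\mathbb E\,t^2=\tau^2(1+\nu)+O(\tau^3).\tag{9}$$

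The ratio (6) equals $1-q_it+(q_i^2-\frac12)t^2+O(\tau^3)$. By (8) and (9), its expectation is

$$1-\tau^2\Big(\frac{1+\nu}2+q_i(\beta_i-\bar\beta)\Big)+O(\tau^3)\le1-\frac3{16}\tau^2+O(\tau^3).$$

A sufficiently small absolute constant $\tau$ gives the result. □

To apply $Q(y)$ we need a rational approximation of the sign function. The construction below is classical and goes back to Zolotarev and Newman [19]. We give a proof because we need bounds on the coefficients.

**Lemma 3** *For $\kappa\ge2$ and $\epsilon_r\in(0,1/2]$, there are $L=O(\log\kappa\,\log(1/\epsilon_r))$ and positive numbers $\alpha_j,s_j$, with $s_j\le2L$ and $\sum_j\alpha_j\le2L$, such that*

$$r(x):=\sum_{j=1}^L\frac{\alpha_jx}{x^2+s_j^2}\tag{10}$$

*satisfies $|r(x)-\mathrm{sign}(x)|\le\epsilon_r$ for $1/\kappa\le|x|\le1$.*

*Proof:* Let $\omega_1,\dots,\omega_L$ list each of $1,\frac12,\dots,2^{-\lceil\log_2\kappa\rceil}$ exactly $\mu:=\lceil\log_9(2/\epsilon_r)\rceil$ times. Define

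$$w(x):=\prod_{k=1}^L\frac{x-\omega_k}{x+\omega_k},\qquad r:=\frac{1-w^2}{1+w^2}.$$

For $x\in[1/\kappa,1]$, all factors have modulus at most one, and at least $\mu$ have modulus at most $1/3$. Hence $|1-r(x)|\le2\cdot9^{-\mu}\le\epsilon_r$. The function $r$ is odd because $w(-x)=1/w(x)$.

For $s>0$ we have $w(\mathrm is)=e^{\mathrm i\varphi(s)}$, where $\varphi(s):=2\sum_k\arctan(\omega_k/s)$ decreases from $L\pi$ to zero. Define $s_j$ by $\varphi(s_j)=(j-\frac12)\pi$. The $2L$ points $\pm\mathrm is_j$ are all the poles of $r$. The residue at each is $-w/w'=\alpha_j/2$, where

$$\alpha_j:=\Big(\sum_k\frac{\omega_k}{s_j^2+\omega_k^2}\Big)^{-1}.$$

Since $r(\infty)=0$, this proves (10). Finally, $\pi/2\le\varphi(s_j)\le2L/s_j$, and $\sum_j\alpha_j=\lim_{x\to\infty}xr(x)=2\sum_k\omega_k\le2L$. □

Exact values of $s_j$ are not needed. On $1/\kappa\le|x|\le1$, the sum (10), with $\alpha_j$ given by the formula above, is Lipschitz in $s_j\in[0,2L]$ with constant $(L\kappa)^{O(1)}$. We can apply the lemma with $\epsilon_r/2$ and approximate each $s_j$ from below by bisection. This gives coefficients with the stated properties in $L^{O(1)}$ operations.

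Given a failure probability $p\in(0,1/2]$, we set

$$T:=\Big\lceil\frac8{\tau^2}\ln\frac{4N^{3/2}}p\Big\rceil,\quad\Gamma:=e^{4\tau T},\quad\epsilon_r:=\frac1{128\,\Gamma^2\sqrt N},\quad\epsilon_s:=\frac1{448\,L\kappa^2\Gamma\sqrt N},\tag{11}$$

where $L$ comes from Lemma 3. Then $\Gamma=(N/p)^{O(1)}$ and $L=O(\log\kappa\,\log(N/p))$. The *lifted matrix* is

$$K(\Theta):=\begin{bmatrix}\hat M_1&&&B_1^T\\&\ddots&&\vdots\\&&\hat M_L&B_L^T\\B_1&\cdots&B_L&-\Theta\end{bmatrix},\qquad\hat M_j:=\begin{bmatrix}M&s_jI\\s_jI&-M\end{bmatrix},\qquad B_j:=\sqrt{\alpha_j}\begin{bmatrix}I&0\end{bmatrix}.\tag{12}$$

**Lemma 4** *Let (A1) and (A2) hold, let $\|y\|_\infty\le2\tau T$, and let $\xi\in\{\pm1\}^N$. Then $\|K(\Theta)\|\le5L$ and $\|K(\Theta)^{-1}\|\le7L\kappa^2\Gamma$. Suppose that the solver is applied with tolerance $\epsilon_s$ to*

$$K(\Theta)\begin{bmatrix}z\\x\end{bmatrix}=-\begin{bmatrix}0\\C\xi\end{bmatrix},\qquad x\in\mathbb R^N.\tag{13}$$

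*Then its output gives a vector $v:=\Theta\xi+Cx$ with $\|v-Q(y)\xi\|\le1/32$.*

*Proof:* Write $\hat M:=\mathrm{diag}(\hat M_1,\dots,\hat M_L)$, $B:=[B_1\ \cdots\ B_L]$, and $R:=r(M)$. We have $\hat M_j^2=\mathrm{diag}(M^2+s_j^2I,\,M^2+s_j^2I)$. It follows that

$$\|\hat M\|\le3L,\qquad\|\hat M^{-1}\|\le\kappa,\qquad\|B\|^2\le2L,\qquad B\hat M^{-1}B^T=R.$$

This gives the bound on $\|K(\Theta)\|$ and shows that the Schur complement of $\hat M$ is $-(R+\Theta)$. By Lemmas 1 and 3, $\|(S+\Theta)^{-1}\|\le\Gamma$ and $\|R-S\|\le\epsilon_r$. Therefore

$$\|(R+\Theta)^{-1}\|\le2\Gamma,\qquad\|(R+\Theta)^{-1}-(S+\Theta)^{-1}\|\le2\Gamma^2\epsilon_r=\frac1{64\sqrt N}.$$

The block inverse formula now gives $\|K(\Theta)^{-1}\|\le\kappa+2\Gamma(1+2L\kappa^2)\le7L\kappa^2\Gamma$.

The last block of the exact solution of (13) is $(R+\Theta)^{-1}C\xi$. Since $\|C\xi\|\le\sqrt N$, it is within $1/64$ of $(S+\Theta)^{-1}C\xi$. The solver adds an error of at most $7L\kappa^2\Gamma\epsilon_s\sqrt N=1/64$. The claim follows from (4) and $\|C\|\le1$. □

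These lemmas lead to the following procedure.

**LIFTED INERTIA COMPUTATION (LIC)**

LIC-1 Given $M$, $\kappa$, and $p$, compute the parameters (11) and assemble the fixed blocks of (12). Set $y\leftarrow0$ and $k\leftarrow0$.

LIC-2 Form $\Theta$ and $C$ from $y$. Draw a new uniform $\xi\in\{\pm1\}^N$, solve (13) with tolerance $\epsilon_s$, and set $v\leftarrow\Theta\xi+Cx$.

LIC-3 If $k<T$, set $y\leftarrow y+\eta$ with $\eta$ from (5), set $k\leftarrow k+1$, and go to LIC-2.

LIC-4 Let $\hat n$ be the number of indices with $\xi_iv_i>0$. Return $\{\hat n,N-\hat n,0\}$.

**Theorem 1** *Let assumptions (A) hold and let $p\in(0,1/2]$. Procedure LIC returns $\mathrm{Inertia}(M)$ with probability at least $1-p$. It makes $O(\log(N/p))$ solver calls, each with one right-hand side, and performs $O(N)$ operations between calls. With $L=O(\log\kappa\,\log(N/p))$, the matrices passed to the solver have the following properties.*

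*(i) They are symmetric, have order $(2L+1)N$, and have at most $2L\,\mathrm{nnz}(M)+(4L+1)N$ nonzeros. They differ only in their last $N$ diagonal entries.*

*(ii) After a fixed symmetric permutation, they are $N\times N$ block matrices with blocks of order $2L+1$. For $i\ne i'$, block $(i,i')$ is zero exactly when $M_{ii'}=0$.*

*(iii) Their condition numbers and the inverse tolerance $1/\epsilon_s$ are at most $L^2\kappa^2(N/p)^{O(1)}$.*

*Proof:* Let $y_k$ be the value of $y$ at iteration $k$. Each step has $\|\eta\|_\infty\le2\tau$, so $\|y_k\|_\infty\le2\tau T$ and Lemma 4 applies to every call. This proves (iii). Property (i) and the operation counts follow from (12) and the procedure. For (ii), we group the unknowns that have the same index $i$. The off-diagonal block $(i,i')$ is then $M_{ii'}\,\mathrm{diag}(1,-1,\dots,1,-1,0)$.

It remains to prove correctness. Define $\Psi_k:=\sum_i\psi_i(Q(y_k))$, so that $\Psi_0\le N$. Conditionally on the history before iteration $k$, Lemmas 1 and 4 allow us to apply Lemma 2 with $\mathcal U=e^{\mathrm{diag}(y_k)}\mathcal V$. Hence

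$$\mathbb E\,\Psi_T\le(1-\tau^2/8)^TN\le\frac p{4\sqrt N}.$$

By Markov's inequality, $\Psi_T\le1/(4\sqrt N)$ with probability at least $1-p$. Assume that this event occurs and write $Q:=Q(y_T)$. For every $i$ we have $|Q_{ii}|\ge1-\psi_i(Q)^2\ge15/16$. The last solve satisfies

$$|\xi_iv_i-Q_{ii}|\le\tfrac1{32}+\sum_{j\ne i}|Q_{ij}|\le\tfrac1{32}+\sqrt N\,\psi_i(Q)\le\tfrac9{32}.$$

Thus $\xi_iv_i$ has the sign of $Q_{ii}$. By Lemma 1,

$$|2\hat n-N-\mathrm{sig}(M)|=\Big|\sum_i\big(\mathrm{sign}(Q_{ii})-Q_{ii}\big)\Big|\le\sum_i\psi_i(Q)^2<1.$$

The left side is an integer, so it is zero. □

Some remarks clarify the scope of this result.

- By (ii), a banded, block-tridiagonal, or block-bordered matrix remains so after lifting. Separator sizes grow by the factor $2L+1$. In particular, the scenario structure exploited in [7] is preserved.
- The solver must handle $K(\Theta)$, and a preconditioner designed for $M$ need not do so. By Proposition 1, an implementation that sees $M$ only through products and shifted solves needs $\Omega(N)$ of them in total, in the worst case.
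- We have not optimized $\tau$, and the exponent in (iii) that our proof provides is large. Theorem 1 is a complexity result, and we make no claim about practical efficiency.

### 4.1 Regularization and Interior Eigenvalues

Theorem 1 allows the inertia test itself to be kept when the solver does not report inertia.

**Corollary 1** *Let (A2) and (A3) hold and let $p\in(0,1/2]$. Consider a run of an inertia-based line-search algorithm in which every trial matrix (1) is nonsingular, with known bounds on its norm and on the norm of its inverse. Perform the $j$th test (2) by applying LIC to the scaled matrix with failure probability $p/(2j^2)$. This test takes $O(\log(j(n+m)/p))$ lifted solves. With probability at least $1-p$, every test in the run gives the same answer as the exact inertia.*

*Proof:* Apply Theorem 1 conditionally on the earlier tests and use $\sum_j1/(2j^2)<1$. □

On this event the algorithm produces the same iterates as it would with exact inertia. The next result needs no assumption on conditioning or on eigenvalue gaps.

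**Corollary 2** *Let (A2) and (A3) hold, let $M$ be symmetric with $\|M\|\le1$, and let $\epsilon,p\in(0,1/2]$. For any $k$, the $k$th smallest eigenvalue of $M$ can be computed to additive error $\epsilon$ with probability at least $1-p$. Both the number of lifted solves and the block size are $O(\log^2(N/(p\epsilon)))$.*

*Proof:* Draw $u$ uniformly from $[0,\epsilon)$. With probability at least $1-p/2$, all eigenvalues are at distance at least $p\epsilon/(4N)$ from the grid $u+\epsilon\mathbb Z$. For every grid point $t\in[-2,2]$, the matrix $(M-tI)/3$ then satisfies (A1) with $\kappa=12N/(p\epsilon)$. Its inertia gives the number of eigenvalues below $t$. Bisection over the grid takes $O(\log(1/\epsilon))$ such counts, among which we divide the remaining failure probability equally. □

## 5 Determinant Estimation

We now use an exact eigenvalue count to estimate a smooth spectral sum. For this purpose we need a sparse random perturbation under which the count has the right mean and a very small variance.

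A *mixer* of order $d$ is the random unitary matrix $V$ defined by $Ve_j=e^{\mathrm i\phi_j}e_{\sigma(j)}$. Here $\sigma$ is a uniform permutation, the phases $\phi_j$ are uniform on $[0,2\pi)$, and all are independent. For a complex matrix $X$ with $\|X\|\le1$ and $I-X$ nonsingular, we define

$$\Phi(X):=\mathrm{Im}\,\mathrm{tr}\log(I-X),$$

using the principal logarithm. The next proof adapts the factorizations of [3,4], which concern uniformly distributed group elements. The additional observation is that an arbitrary fixed unitary factor does not spoil the variance bound.

**Lemma 5** *Let $U$ be a fixed unitary matrix and let $V$ be a mixer, both of order $d$. For $g\in(0,1]$, the smallest singular value of $I-UV$ is at most $g$ with probability at most $dg/2$. Moreover,*

$$\mathbb E\,\Phi(UV)=0,\qquad\mathbb E\,\Phi(UV)^2\le\sum_{j=1}^d\frac1j\le1+\ln d.\tag{14}$$

*Proof:* The law of $V$ is unchanged by multiplication with an independent uniform phase. Such a phase moves a given eigenvalue of $UV$ to within $g$ of one with probability $\frac2\pi\arcsin(g/2)\le g/2$. Since $UV$ is normal, a union bound proves the first claim.

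We prove (14), with $U$ replaced by any fixed $X$ with $\|X\|<1$, by induction on $d$. The case $d=0$ is trivial. Set $W:=XV$ and separate its last row and column:

$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&\gamma\end{bmatrix},\qquad W':=W_{11}+\frac{W_{12}W_{21}}{1-\gamma}.$$

For $z=W_{21}x/(1-\gamma)$, the matrix $W$ maps $(x,z)$ to $(W'x,z)$. Therefore $\|W'\|<1$. We also have $\det(I-W)=(1-\gamma)\det(I-W')$, which implies

$$\Phi(W)=\mathrm{Im}\log(1-\gamma)+\Phi(W').\tag{15}$$

Indeed, the two sides differ by a multiple of $2\pi$, are continuous on the connected set $\|W\|<1$, and agree at $W=0$.

Condition on $\sigma(d)$ and $\phi_d$. This fixes $\gamma$ and $W_{12}$. The first $d-1$ columns of $W$ are then a fixed matrix times a mixer $V'$ of order $d-1$. Thus $W'=X'V'$ for a fixed $X'$ with $\|X'\|<1$. By induction, $\Phi(W')$ has conditional mean zero and conditional second moment at most $\sum_{j<d}1/j$. In particular, the two terms in (15) are uncorrelated.

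The entry $\gamma=e^{\mathrm i\phi_d}X_{d,\sigma(d)}$ has a uniform phase given $\sigma(d)$. The last row of $X$ has norm at most one, so $\mathbb E|\gamma|^2\le1/d$. The power series of the logarithm shows that the first term in (15) has mean zero and second moment

$$\frac12\,\mathbb E\sum_{j\ge1}\frac{|\gamma|^{2j}}{j^2}\le\frac{\pi^2}{12}\,\mathbb E|\gamma|^2\le\frac1d.$$

This completes the induction. Finally, take $X=\rho U$ and let $\rho\uparrow1$. The matrix $I-UV$ is almost surely nonsingular and $|\Phi|\le d\pi/2$, so bounded convergence gives (14). □

The next lemma converts this bound into a statement about signatures. Identity (17) in its proof is a form of the classical formula for the Maslov index [6], and the exact mean is analogous to Lloyd's formula for Cauchy disorder [15].

**Lemma 6** *Let $H$ be Hermitian of order $d$, let $V$ be a mixer, and define*

$$F:=(I+V)^*H(I+V)+\mathrm i(V^*-V).\tag{16}$$

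*Then $\frac\pi2\mathrm{sig}(F)$ has mean $\mathrm{tr}\arctan H$ and variance at most $4(1+\ln d)$. With probability at least $9/10$, we have $\|F^{-1}\|\le100d^2$.*

*Proof:* Let $U:=(I-\mathrm iH)^{-1}(I+\mathrm iH)$, which is unitary. Direct multiplication gives

$$F=\mathrm i(I+V)^*(I-\mathrm iH)(I-UV).$$

Since $\|(I-\mathrm iH)^{-1}\|\le1$, the bound on $F^{-1}$ follows from Lemma 5, applied to $U$ and to $-I$ with $g=1/(10d)$. The other claims follow from (14) once we show that, almost surely,

$$\frac\pi2\mathrm{sig}(F)=\mathrm{tr}\arctan H+\Phi(-V)-\Phi(UV).\tag{17}$$

The matrix $Z:=\mathrm i(I-V)(I+V)^{-1}$ is Hermitian, and $V=(I+\mathrm iZ)(I-\mathrm iZ)^{-1}$. We have $F=(I+V)^*(H+Z)(I+V)$, so $\mathrm{sig}(F)=\mathrm{sig}(H+Z)$. We also have $I+V=2(I-\mathrm iZ)^{-1}$, so $\Phi(-V)=\mathrm{tr}\arctan Z$.

For $t>0$, let $U_t:=((1+t)I-\mathrm iH)^{-1}((1-t)I+\mathrm iH)$. Then $\|U_t\|<1$ and

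$$\big((1+t)I-\mathrm iH\big)(I-U_tV)(I-\mathrm iZ)=2\big(tI-\mathrm i(H+Z)\big).$$

Taking arguments of determinants gives, modulo $2\pi$,

$$\mathrm{tr}\arctan\frac{H+Z}t=\mathrm{tr}\arctan\frac H{1+t}+\mathrm{tr}\arctan Z-\Phi(U_tV).$$

Both sides are continuous in the Hermitian pair $(H,Z)$ and vanish at $(0,0)$, so they are equal. Letting $t\downarrow0$ proves (17). □

The variance in Lemma 6 is logarithmic in the order, whereas (3) is linear. It remains to express the logarithm through arctangents.

**Theorem 2** *Let (A2) and (A3) hold. Let $A$ be a real matrix of order $N\ge2$, not necessarily symmetric, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$ for a known $\kappa\ge2$. Let $\epsilon\in(0,1/2]$ and $\Lambda:=\ln(N\kappa/\epsilon)$. One run of LIC on an explicit random matrix gives a number $\hat D$ such that*

$$\big|\hat D-\ln|\det A|\big|\le\epsilon$$

*with probability at least $3/4$. The run makes $O(\Lambda)$ solver calls, on matrices of order $O(N\Lambda^4/\epsilon)$ with $O(\mathrm{nnz}(A)\Lambda^4/\epsilon)$ nonzeros. The inverse tolerance is $e^{O(\Lambda)}$. On an event of probability at least $3/4$ on which the error bound holds, so are the condition numbers.*

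*Proof:* Note that $\Lambda>2$. Set $h:=\epsilon/(10\Lambda)$, $J:=\lceil6\Lambda/h\rceil$, and $d:=(2J+1)N$. Let $G$ be block diagonal with blocks $e^{jh/2}A$ for $-J\le j\le J$. Define $F$ by (16) with $H:=G^TG$, and let

$$\hat D:=\frac h2\,\mathrm{sig}(F)-\frac{hd}4.\tag{18}$$

We first bound the bias. Let $f(u):=h\sum_{|j|\le J}\arctan(e^{u+jh})$, and let $u_1,\dots,u_N\in[-2\Lambda,0]$ be the logarithms of the eigenvalues of $A^TA$. The identity $\arctan x+\arctan(1/x)=\pi/2$ gives $Nf(0)=\pi hd/4$. By Lemma 6,

$$\mathbb E\,\hat D=\frac1\pi\sum_{k=1}^N\big(f(u_k)-f(0)\big).$$

We have $f'(u)=\frac h2\sum_{|j|\le J}\mathrm{sech}(u+jh)$. Poisson summation gives

$$\frac h2\sum_{j\in\mathbb Z}\mathrm{sech}(u+jh)=\frac\pi2+\pi\sum_{k\ge1}\mathrm{sech}(\pi^2k/h)\cos(2\pi ku/h).$$

Using $\mathrm{sech}\,x\le2e^{-|x|}$ for this series and for the terms with $|j|>J$, we find that

$$|f'(u)-\pi/2|\le7e^{-\pi^2/h}+2e^{|u|-Jh}\le3e^{-4\Lambda}\qquad\text{for }|u|\le2\Lambda.$$

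Since $\sum_ku_k=2\ln|\det A|$, the bias is at most $6N\Lambda e^{-4\Lambda}/\pi\le\epsilon/2$.

Next, $d\le121N\Lambda^2/\epsilon$ implies $1+\ln d\le5\Lambda$. By Lemma 6, the variance of $\hat D$ is at most $20h^2\Lambda/\pi^2\le\epsilon^2/80$. Chebyshev's inequality shows that $|\hat D-\mathbb E\hat D|>\epsilon/2$ has probability at most $1/20$.

Finally, we compute $\mathrm{sig}(F)$ without forming $G^TG$. Define

$$\hat F:=\begin{bmatrix}\mathrm i(V^*-V)&(I+V)^*G^T\\G(I+V)&-I\end{bmatrix},\qquad\tilde F:=\begin{bmatrix}\mathrm{Re}\,\hat F&-\mathrm{Im}\,\hat F\\\mathrm{Im}\,\hat F&\mathrm{Re}\,\hat F\end{bmatrix}.$$

The Schur complement of $-I$ in $\hat F$ is $F$. The real symmetric matrix $\tilde F$ has the eigenvalues of $\hat F$, each repeated twice. Hence $\mathrm{sig}(\tilde F)=2(\mathrm{sig}(F)-d)$.

The matrix $\tilde F$ has order $4d$. Because $V$ has one nonzero per row and column, $\tilde F$ has $O(J\,\mathrm{nnz}(A))$ nonzeros and can be assembled in that many operations. We have $\|G\|\le e^{4\Lambda}$ and $\|\tilde F\|\le4e^{4\Lambda}$. With probability at least $9/10$, Lemma 6 and the block inverse formula give

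$$\|\tilde F^{-1}\|\le1+100d^2(1+4e^{8\Lambda}).$$

On this event, $\tilde F/(4e^{4\Lambda})$ satisfies (A1) with a known bound $e^{O(\Lambda)}$. We apply Theorem 1 with $p=1/10$, for which $T=O(\Lambda)$ and $L=O(\Lambda^2)$. Since $J=O(\Lambda^2/\epsilon)$, the stated sizes follow. The total failure probability is at most $\frac1{20}+\frac1{10}+\frac1{10}=\frac14$. □

For symmetric $A$, Theorem 1 also supplies the sign $(-1)^{n_-}$ of the determinant. Together, the two theorems transfer complexity bounds from linear systems to both problems.

**Corollary 3** *Let $\gamma\ge1$ be fixed and let (A3) hold. Suppose that every real symmetric system with $z$ nonzeros and a given condition bound $\bar\kappa$ can be solved to relative residual $\epsilon_s$ in $z^\gamma\,\mathrm{polylog}(z\bar\kappa/\epsilon_s)$ operations. Then each of the following can be done with success probability at least $3/4$.*

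*(i) The inertia of a matrix satisfying (A1) can be computed in $\mathrm{nnz}(M)^\gamma\,\mathrm{polylog}(N\kappa)$ operations.*

*(ii) For $A$ as in Theorem 2, $|\det A|$ can be estimated within a factor $e^\epsilon$ in $(\mathrm{nnz}(A)/\epsilon)^\gamma\,\mathrm{polylog}(N\kappa/\epsilon)$ operations.*

*For $\gamma\ge2$, the same holds with the order of each matrix in place of its number of nonzeros.*

*Proof:* Insert the bounds of Theorems 1 and 2, using the fact that a nonsingular matrix of order $N$ has at least $N$ nonzeros. Stop the computation if a solver call exceeds its operation bound. This can happen only on a failure event already counted in Theorem 2. □

## 6 Conclusions

We have shown that solution vectors alone determine the inertia of a nonsingular symmetric matrix with known norm and condition bounds. Logarithmically many inexact solves suffice, with high probability, provided that the solver accepts polylogarithmically many unknowns at each node of the original graph. A comparable number of solves, on a larger sparse matrix with a different graph, estimates the determinant to constant relative accuracy. Both tasks require linearly many solves when only scalar shifts are available.

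We do not know whether lifting can be avoided, that is, whether polylogarithmically many solves with $M$ plus a diagonal matrix determine the inertia. It also remains to find parameter choices and solvers for (12) that make the procedure competitive inside an interior-point method.
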